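# The Actor's Error in Pessimistic Model-Based Offline Reinforcement Learning: Sharp Exponents 3/2 and 7/4 under Uniform Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based actor-critic methods replace a max-min problem over a confidence set by repeated calls to a critic that returns a worst-case model. Existing analyses charge this replacement an error linear in the estimation error ε. We determine how far this error can be reduced for finite MDPs, an exact critic, and confidence sets defined by mean squared total variation. We assume that the data cover every policy under every sequence of models in the set, and we hold the discount, the coverage constant and the number of actions fixed.

Natural policy gradient with exact Q functions reaches the max-min value over stationary policies up to $O(\varepsilon^{3/2})$, with a number of calls independent of the number of states $S$. No actor that sees the model class only through the critic and the maximum likelihood estimate improves this order with $o(\log S)$ calls. With $\mathrm{poly}(1/\varepsilon)\log S$ calls, unrestricted computation and history-dependent policies, the error drops to $O(\varepsilon^{7/4})$. That order is optimal for every polylogarithmic number of calls. The lower bounds hold for fixed ε and sample size as $S\to\infty$, and they come from locally decodable codes.

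## 1 Introduction

Offline reinforcement learning (RL) must choose a policy from a dataset that is consistent with many transition models. Constrained pessimistic policy optimization (CPPO; Uehara & Sun, 2021) maximizes the worst-case value over a confidence set of such models. Against any comparator in its policy class, it loses at most the uncertainty in that comparator's value. However, its max-min problem is difficult to solve.

PeMACO (Anonymous, n.d.) splits this problem between a critic, which finds the worst model for the current policy, and an actor, which takes a natural policy gradient (NPG) step in that model. The estimation error enters its analysis twice. It first bounds the uncertainty in the comparator's value, as for CPPO. It then enters the actor's regret, because the model changes between iterations. This second contribution is linear in the estimation error, as it also is for MoMA (Hong et al., 2024). It remains in the bound even when all plausible models agree on the comparator's value. We therefore ask: *how closely can an actor approach CPPO with few calls to the critic?*

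We study the gap between the max-min value and the worst-case value of the returned policy, which we call the actor error. Let ε bound the estimation error and let $S$ be the number of states. Assume uniform coverage (Assumption 1), and fix the discount, the coverage constant and the number of actions. We prove three results.

1. PeMACO with exact Q functions has actor error $O(\varepsilon^{3/2})$ after a number of calls independent of $S$ (Theorem 1).
2. A different actor, which is history-dependent and not computationally efficient, has error $O(\varepsilon^{7/4})$ after $\mathrm{poly}(1/\varepsilon)\log S$ calls (Theorem 2).
3. Both exponents are optimal for fixed ε and sample size and large $S$. Every actor with at most $10^{-3}\log S$ calls loses $\Omega(\varepsilon^{3/2})$ on some instance, and every actor with polylogarithmically many calls loses $\Omega(\varepsilon^{7/4})$. These losses hold for the true value of the best iterate, on instances where CPPO is exactly optimal (Theorem 3 and Corollary 1).

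Uniform coverage is stronger than the partial coverage assumed for PeMACO. Some strengthening is necessary: under PeMACO's coverage condition alone, the actor error can remain linear in ε after order $S/\log S$ calls (Proposition 1).

## 2 Related Work

**Pessimistic actor-critic algorithms:** Xie et al. (2021) and Zanette et al. (2021) combine pessimistic model-free critics with exponential weights. The state-wise regret argument comes from Even-Dar et al. (2009); see also Agarwal et al. (2021). PeMACO and MoMA are the closest works to ours. They prove first-order upper bounds under single-policy coverage. We use PeMACO's error decomposition and sharpen its middle term.

**Non-rectangular robust MDPs:** Policy evaluation over a non-rectangular set is NP-hard (Wiesemann et al., 2013). Wang et al. (2023) and Li et al. (2023) study gradient methods that use robust evaluation as a subroutine. Kitamura et al. (2026) show that subgradient methods can stall, and that policy optimization is NP-hard even for finite uncertainty sets. Our lower bounds count calls, need no complexity assumption, and give the dependence on the radius of the set.

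**Locally decodable codes:** Katz & Trevisan (2000) introduced these codes. Two-query codes need exponential length (Kerenidis & de Wolf, 2004), while three-query codes do not (Yekhanin, 2008; Efremenko, 2012). This difference is what separates our two exponents. All codes used below are known. Our use of Schatten norms is an online counterpart of the geometric view of the two-query bound (Briët et al., 2012). Briët et al. (2019) relate such codes to failures of uniform convergence. Storing a running parity in the state of an MDP with changing transitions is an idea from Abbasi-Yadkori et al. (2013).

## 3 Preliminaries

**Markov decision processes and offline data:** The state and action spaces are finite, with $S=|\mathcal S|$ and $|\mathcal A|\ge2$. The reward $r\in[0,1]$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$ are known. Put $H=1/(1-\gamma)$. Policies may use history and private randomness unless they are called stationary. Under a transition model $P$, we write $V_P^\pi$ and $Q_P^\pi$ for the value functions, $V_P^\pi(\mu_0)$ for the expected return, and $d_P^\pi$ for the normalized discounted occupancy measure.

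The dataset $\mathcal D$ contains $n$ independent transitions from the true model $P^*$. Their state-action pairs are drawn from $\rho$, the occupancy measure of a behavior policy under $P^*$.

**Confidence set and actor error:** Let $\mathcal M$ be a compact model class and $P_0\in\mathcal M$ a maximum likelihood estimate. As in CPPO and PeMACO, define

$$
\mathcal M_{\mathcal D}=\{P\in\mathcal M:\mathbb E_{\mathcal D}\,\mathrm{TV}(P,P_0)^2\le\xi\},\qquad
\varepsilon_{\rm est}=\sup_{P\in\mathcal M_{\mathcal D}}\big(\mathbb E_\rho\,\mathrm{TV}(P,P^*)^2\big)^{1/2},
$$

where $\mathrm{TV}$ compares next-state distributions at $(s,a)$. PeMACO's concentrability coefficient $C_\pi$ is the least number such that $\mathbb E_{d^\pi_{P^*}}\mathrm{TV}(P,P^*)^2\le C_\pi\,\mathbb E_\rho\mathrm{TV}(P,P^*)^2$ for all $P\in\mathcal M$. Set

$$
J(\pi)=\min_{P\in\mathcal M_{\mathcal D}}V_P^\pi(\mu_0),\qquad J^*=\max_{\pi\text{ stationary}}J(\pi).
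$$

If $P^*\in\mathcal M_{\mathcal D}$, then for every stationary comparator $\pi^\dagger$ and every output $\hat\pi$,

$$
V_{P^*}^{\pi^\dagger}(\mu_0)-V_{P^*}^{\hat\pi}(\mu_0)\le
\underbrace{V_{P^*}^{\pi^\dagger}(\mu_0)-J(\pi^\dagger)}_{\text{guarantee of CPPO}}
+\underbrace{J^*-J(\hat\pi)}_{\text{actor error}} .
$$

**Definition 1** (Actor). *A $T$-call actor is given $\mathcal S,\mathcal A,r,\gamma,\mu_0,\mathcal D$ and $P_0$. In each of at most $T$ rounds, it submits a policy $\pi_t$ and receives an entire model $P_t\in\arg\min_{P\in\mathcal M_{\mathcal D}}V_P^{\pi_t}(\mu_0)$. It then returns a policy $\hat\pi$. It may use randomness and unlimited computation, but it has no other access to $\mathcal M$.*

Ties in the choice of $P_0,P_1,\dots$ are broken by any fixed rule.

## 4 Two Actors for a Pessimistic Critic

### 4.1 Overview

An informal calculation explains the exponents. On a region of mass $F$, a model within mean squared distance $\varepsilon^2$ can change transitions by $\varepsilon/\sqrt F$. It can therefore redirect mass $\varepsilon\sqrt F$. Starting from $F=1$ and redirecting repeatedly gives the masses

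$$
\varepsilon,\quad\varepsilon^{3/2},\quad\varepsilon^{7/4},\quad\varepsilon^{15/8},\ \dots
$$

NPG handles the first effect. The second couples decisions in two parts of a trajectory, and it can be handled by learning a matrix. The third is rich enough to simulate a three-query decoder.

### 4.2 The natural policy gradient actor

Write $Q_t=Q_{P_t}^{\pi_t}$. When PeMACO's linear fit of $Q_t$ is exact at every state-action pair, its update is

$$
\pi_t(a\mid s)\propto\exp\Big(\eta\sum_{1\le l<t}Q_l(s,a)\Big).\tag{1}
$$

We take $\eta=H^{-1}\sqrt{8\log|\mathcal A|/T}$ and return the iterate with the largest $J(\pi_t)=V_{P_t}^{\pi_t}(\mu_0)$.

### 4.3 The bilinear actor

This actor has parameters $\delta\in(0,1]$ and $C\ge1$. We write $y=(s,a)$. A model is a matrix from pairs to states, a stationary policy is a matrix from states to pairs, and measures are row vectors. Absolute values of matrices are taken entrywise.

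**Guarded policies.** Let $V_0,Q_0$ and $\pi_0$ be the optimal value functions and an optimal stationary policy of $P_0$. Define

$$
g=V_0-Q_0\ge0,\qquad e_P=\gamma(P-P_0)V_0,\qquad
\lambda=H\delta^{1/4},\qquad \ell=\lceil2H\log(2/\delta)\rceil .
$$

For stationary $\pi$, the *guarded policy* $\tilde\pi$ follows $\pi$ until it first draws an action with $g>\lambda$. It discards that action and follows $\pi_0$ from then on.

Let $\chi$ be the diagonal indicator matrix of $\{g\le\lambda\}$, and set

$$
\Gamma^\pi=\sum_{h\ge0}(\gamma\pi\chi P_0)^h\pi,\qquad x^\pi=\mu_0\Gamma^\pi,\qquad\Delta_P=\gamma\chi(P-P_0),
$$

$$
f_P(s,a)=\begin{cases}e_P(s,a)-g(s,a),&g(s,a)\le\lambda,\\ V_P^{\pi_0}(s)-V_0(s),&g(s,a)>\lambda.\end{cases}
$$

The rows of $\Gamma^\pi$ sum to at most $H$. Since $e_P-g=r+\gamma PV_0-V_0$, we also have $|f_P|\le H$. Let $\Gamma_\ell^\pi$ be the sum of the terms with $h<\ell$, and let $U$ be $\Gamma^\pi_\ell$ for the uniform policy.

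**Weights.** Put $w(y)=\max_{\pi\text{ stationary}}x^\pi(y)$ and $b_P=w|\Delta_P|$. The actor maintains a nonnegative vector $b$ indexed by states. Call $P$ *$b$-regular* if $\sum_s(b_P(s)-b(s))_+\le\delta^2$.

Obtain $\Delta'_P$ by multiplying column $s$ of $\Delta_P$ by $\min\{1,b(s)/b_P(s)\}$, leaving the column unchanged if $b_P(s)=0$. Then $w|\Delta'_P|\le b$. The actor optimizes the surrogate

$$
L_P(\pi)=x^\pi f_P+x^\pi\Delta'_P\Gamma_\ell^\pi f_P .
$$

**Bilinear form.** Define

$$
\varphi^\pi(y)=\frac{x^\pi(y)}{\sqrt{w(y)}},\qquad
\psi^\pi(s,y')=\sqrt{\frac{b(s)}{U(s,y')}}\,\Gamma_\ell^\pi(s,y'),\qquad\psi^\pi(*)=1,
$$

$$
M_P(y;s,y')=\sqrt{\frac{w(y)U(s,y')}{b(s)}}\,\Delta'_P(y,s)f_P(y'),\qquad M_P(y;*)=\sqrt{w(y)}f_P(y),
$$

where $*$ is one extra coordinate. Coordinates at which $w$, $b$ or $U$ vanishes contribute nothing to $L_P$ and are omitted. With $Z^\pi=\varphi^\pi(\psi^\pi)^\top$, we have $L_P(\pi)=\langle M_P,Z^\pi\rangle$. Let $\mathcal K_b$ be the convex hull of the $Z^\pi$ over stationary $\pi$. It is compact.

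**Fact 1** (Kakade et al., 2012). *Let $\mathcal K$ be a compact convex set of matrices with at most $D\ge2$ rows and trace norm at most $R_1$. There is a deterministic online learner playing $Z_t\in\mathcal K$ such that, for all matrices $M_t$ of operator norm at most $R_2$,*

$$
\max_{Z\in\mathcal K}\sum_{t=1}^{T_0}\langle M_t,Z-Z_t\rangle\le c_0R_1R_2\sqrt{T_0\log D},
$$

*where $c_0$ is an absolute constant.*

The learner is follow-the-regularized-leader with a squared Schatten norm whose dual exponent is $\max\{2,\log D\}$.

**Algorithm 1: The bilinear actor**

1. Set $b=0$ and $T_0=\lceil9c_0^2C^3|\mathcal A|^\ell\delta^{-4}\log(S|\mathcal A|)\rceil$.
2. Start the learner of Fact 1 on $\mathcal K_b$, with $R_1,R_2$ from Lemma 6. For $t=1,\dots,T_0$:
   - Write its play as a finite convex combination $Z_t=\sum_i\alpha_iZ^{\pi^{(i)}}$.
   - Submit the policy $\pi_t$ that draws $i\sim\alpha$ once and runs $\tilde\pi^{(i)}$. Receive $P_t$.
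   - If $P_t$ is $b$-regular, give $M_{P_t}$ to the learner. Otherwise replace $b$ by the entrywise maximum of $b$ and $b_{P_t}$, and restart step 2.
3. Return the policy with the largest $J(\pi_t)$ in the completed run.

## 5 Theoretical Guarantees for the Two Actors

Consider the laws of $(s_h,a_h)$, $h\ge0$, obtained from $\mu_0$ by using any policy and any fixed sequence of models in $\mathcal M_{\mathcal D}$, one model for each step. Let $\mathcal N$ be their closed convex hull.

**Assumption 1** (Uniform coverage). *$P^*\in\mathcal M_{\mathcal D}$, and $\nu\le C\rho$ for every $\nu\in\mathcal N$.*

This is all-policy concentrability (Chen & Jiang, 2019), imposed across the confidence set. Throughout this section, $\delta\in(0,1]$ satisfies $\delta\ge\min\{1,2\sqrt C\,\varepsilon_{\rm est}\}$. Both theorems hold for every dataset that satisfies these conditions. The proofs are in the appendices.

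**Theorem 1.** *Under Assumption 1, the iterates (1) satisfy, for every stationary $\pi$,*

$$
\frac1T\sum_{t=1}^T\big(V_{P_t}^\pi(\mu_0)-V_{P_t}^{\pi_t}(\mu_0)\big)\le24H^{9/2}\delta^{3/2}+30H^4\log(eT)\sqrt{\frac{\log|\mathcal A|}{T}} .
$$

*The actor error obeys the same bound.*

The left side is term (b) in the analysis of PeMACO. The improvement over a linear bound arises because a change in the comparator's occupancy measure matters only when it correlates with a change in the advantage function. We show that both changes are small.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with parameters $C$ and $\delta$ returns a history-dependent policy satisfying*

$$
J^*-J(\hat\pi)\le22H^4\delta^{7/4}.
$$

*It makes $O\big(HC^5|\mathcal A|^\ell\delta^{-6}\log(S|\mathcal A|)\big)$ critic calls.*

Since $|\mathcal A|^\ell\le|\mathcal A|(2/\delta)^{2H\log|\mathcal A|}$, the number of calls is $\mathrm{poly}(1/\delta)\log S$ for fixed $H$, $C$ and $|\mathcal A|$. The algorithm does not need to know $\rho$.

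## 6 Lower Bounds for Every Actor

We use codes whose decoders can be followed along a trajectory.

**Definition 2** (Path code). *A $(q,k,N)$ path code consists of:*

- *a set $X$ of size $N$ and permutations $\sigma_{i,h}$ of $X$, for $i\in[k]$ and $1\le h<q$;*
- *sets $Y_1,\dots,Y_k\subseteq X$ with a common size of at least $N/2$;*
- *functions $c_1^z,\dots,c_q^z:X\to\{\pm1\}$ for each $z\in\{\pm1\}^k$.*

*We require that $\prod_hc_h^z(x_h)=z_i$ whenever $x_{h+1}=\sigma_{i,h}(x_h)$ for all $h<q$ and $x_q\in Y_i$.*

The Hadamard, Efremenko and Reed–Muller codes can be put in this form.

**Lemma 1.** *There are path codes with the following parameters:*

1. *$q=2$ and $N=2^k$, for every $k$;*
2. *$q=3$, $N=511^{d+1}$ and $k\ge\exp(c\log^2d/\log\log d)$, for an absolute $c>0$ and all large $d$;*
3. *$q=d^K-1$, $N=d^{Kd}$ and $k=N^{1-1/K}$, for every integer $K\ge2$ and every power of two $d\ge2$.*

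**Theorem 3.** *Suppose a $(q,k,N)$ path code exists. Fix $\gamma\in(0,1)$, $\varepsilon\in(0,1]$, $n\ge1$, $\xi\ge100\varepsilon^2$, and a $T$-call actor with $T+1\le k/400$. There is an instance with two actions and $O(qN(n+\log k)\log k)$ states on which, with probability at least $0.9$, all of the following hold.*

1. *Assumption 1 holds with $C=4H/\gamma^q$, and $\varepsilon_{\rm est}\le\varepsilon$.*
2. *One stationary policy is optimal in every model of $\mathcal M$, with value $J^*$ in each. Hence every maximizer of $J$ is optimal under $P^*$.*
3. *Every $\pi\in\{\pi_1,\dots,\pi_T,\hat\pi\}$ satisfies*

$$
J^*-J(\pi)\ \ge\ J^*-V_{P^*}^\pi(\mu_0)\ \ge\ \frac{H\gamma^q}{8}\,\varepsilon^{2-2^{1-q}} .
$$

To combine the theorems, fix $\gamma$, $n$ and $C\ge4H/\gamma^3$. Let $\mathcal E(\varepsilon,S,T)$ be the infimum of the numbers $u$ for which some $T$-call actor satisfies

$$
\Pr\big[\text{Assumption 1 holds},\ \varepsilon_{\rm est}\le\varepsilon,\ J^*-J(\hat\pi)>u\big]\le\tfrac12
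$$

on every instance with $S$ states and two actions.

**Corollary 1.** *For every $\varepsilon\in(0,1]$ there is $K=K(\varepsilon,\gamma,C)$ such that, for every fixed $p>1$ and all sufficiently large $S$,*

$$
\mathcal E(\varepsilon,S,T)=\begin{cases}\Theta(\varepsilon^{3/2}),&K\le T\le10^{-3}\log S,\\[2pt] \Theta(\varepsilon^{7/4}),&K\log S\le T\le(\log S)^p.\end{cases}
$$

*The implied constants depend only on $\gamma$ and $C$.*

If the horizon may grow slowly, an error of order $H\varepsilon^2$ survives almost linearly many calls.

**Corollary 2.** *Fix $\varepsilon\in(0,1]$, $n$ and an integer $K\ge3$. For infinitely many $S$ there is a horizon $H\le(\log_2S)^K$ with the following property. Every actor with at most $S^{1-2/K}$ calls has an instance with $S$ states on which, with probability at least $0.9$, Assumption 1 holds with $C=16H$, $\varepsilon_{\rm est}\le\varepsilon$, and the actor error is at least $H\varepsilon^2/32$.*

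Finally, PeMACO's coefficient cannot replace Assumption 1 in Theorems 1 and 2.

**Proposition 1.** *Fix $\gamma$, $n$ and $\varepsilon\in(0,1]$. For all large $S$, every actor with at most $S/(20\log S)$ calls has an instance with $S$ states on which $P^*\in\mathcal M_{\mathcal D}$, $\varepsilon_{\rm est}\le\varepsilon$, and $C_\pi=1$ for every policy, but $J^*-J(\hat\pi)\ge H\gamma^2\varepsilon/4$ with probability at least $0.9$.*

**Remark.** Proposition 1 concerns only the worst-case value $J$. Theorem 3 also bounds the true value.

## 7 Discussion

Under uniform coverage and with exact Q functions, the actor of PeMACO already attains the best exponent available to any method whose number of critic calls is independent of the state space. Allowing polylogarithmically many calls raises the exponent from $3/2$ to exactly $7/4$.

Several questions remain. We have not matched the dependence on $H$ and $C$, and Algorithm 1 is efficient only in its number of calls at a fixed horizon. Our lower bounds do not impose low-dimensional or bounded-norm linear Q functions, so such structure may allow smaller errors. We also do not know the exponents when only the comparator is covered under all plausible models.

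## References

Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript, n.d.

J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.

J. Briët, A. Naor, and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electronic Research Announcements in Mathematical Sciences*, 2012.

Y. M. Chee, T. Feng, S. Ling, H. Wang, and L. F. Zhang. Query-efficient locally decodable codes of subexponential length. arXiv:1008.1617, 2010.

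J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 2012.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

M. Hong, Z. Zhang, Y. Wu, and Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.

S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.

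T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

M. Li, D. Kuhn, and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

Q. Wang, C. P. Ho, and M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. *ICML*, 2023.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. *JACM*, 2008.

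A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

## A Proof of Theorem 1

Appendices A–C work under Assumption 1. Define the seminorm $\|f\|=\sup_{\nu\in\mathcal N}(\mathbb E_\nu f^2)^{1/2}$, treating functions of the state as functions of $(s,a)$. Let $\tau_P=\mathrm{TV}(P,P_0)$.

**Lemma 2.** *Let $P\in\mathcal M_{\mathcal D}$ and let $\pi$ be stationary.*

1. *The set $\mathcal N$ contains $\rho$ and $d_P^\pi$, and it is closed under $\nu\mapsto\nu P\pi$.*
2. *$\|\max_a|f(\cdot,a)|\|\le\|f\|$, $\|Pv\|\le\|v\|$ and $\|\tau_P\|\le\delta$.*
3. *If a measure satisfies $0\le\omega\le B\nu$ with $\nu\in\mathcal N$ and has mass at most $m$, then $\omega|f|\le\sqrt{Bm}\,\|f\|$.*

For $t\ge1$, put $V_t=V_{P_t}^{\pi_t}$ and $A_t=Q_t-V_t$.

**Lemma 3.** *Let $R=H\sqrt{T\log|\mathcal A|/2}$ and $\bar A=\frac1T\sum_tA_t$. Then $\bar A\le R/T$ pointwise, and*

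$$
\kappa:=\frac1T\sum_{t=1}^T\|A_t+g\|\le6H^3\delta+10H^2R\log(eT)/T .
$$

*Proof of Theorem 1.* Let $d_t=d_{P_t}^\pi$ for $0\le t\le T$. The resolvent identity gives

$$
d_t-d_0=\gamma d_0(P_t-P_0)\pi(I-\gamma P_t\pi)^{-1}.
$$

Thus $\|d_t-d_0\|_1\le2\min\{1,H\delta\}$. Also, $|d_t-d_0|\le d_t+d_0$, which is twice an element of $\mathcal N$. Lemma 2(3) gives

$$
|(d_t-d_0)f|\le2\min\{1,H\delta\}^{1/2}\|f\|.\tag{2}
$$

By the performance difference identity, $V_{P_t}^\pi(\mu_0)-V_{P_t}^{\pi_t}(\mu_0)=H\,d_tA_t$. Since $\sum_t(A_t-\bar A)=0$,

$$
\frac1T\sum_td_tA_t=\frac1T\sum_td_t\bar A+\frac1T\sum_t(d_t-d_0)(A_t-\bar A).
$$

The first average is at most $R/T$. The triangle inequality gives $\frac1T\sum_t\|A_t-\bar A\|\le2\kappa$, so (2) bounds the second average by $4\min\{1,H\delta\}^{1/2}\kappa$. After multiplying by $H$ and applying Lemma 3, the total is at most

$$
24H^{9/2}\delta^{3/2}+41H^3R\log(eT)/T .
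$$

Substituting $R$ proves the first claim. For the second, take $\pi$ with $J(\pi)=J^*$ and use $V_{P_t}^\pi(\mu_0)\ge J^*$. ∎

## B Proof of Theorem 2

Write $\epsilon_0=H^4\delta^{7/4}$. In the next three lemmas, $\pi$ is stationary and $P\in\mathcal M_{\mathcal D}$.

**Lemma 4.** *$V_P^{\tilde\pi}(\mu_0)\ge V_P^\pi(\mu_0)-\epsilon_0$.*

**Lemma 5.** *If $P$ is $b$-regular, then $|V_P^{\tilde\pi}(\mu_0)-V_0(\mu_0)-L_P(\pi)|\le10\epsilon_0$.*

**Lemma 6.** *We have $b_P(s)\le2HC^2\rho(s)$, where $\rho(s)$ is the state marginal. If $\sum_sb(s)\le2HC^2$, then*

$$
\|Z^\pi\|_{\rm tr}\le R_1:=\sqrt3\,H^{3/2}C|\mathcal A|^{\ell/2},\qquad\|M_P\|_{\rm op}\le R_2:=\sqrt{3C}\,H^{3/2}.
$$

*Proof of Theorem 2.* By Lemma 6, the inequality $b(s)\le2HC^2\rho(s)$ holds throughout the algorithm. Each restart increases $\sum_sb(s)$ by more than $\delta^2$. There are therefore at most $1+2HC^2/\delta^2$ runs, each with at most $T_0$ calls. This proves the bound on the number of calls.

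In the completed run, every $P_t$ is $b$-regular. Fact 1, Lemma 6 and the choice of $T_0$ bound the average regret by $H^3\delta^2\le\epsilon_0$. Both the value and the surrogate are linear in the mixture weights. For every stationary $\pi$, we obtain

$$
\begin{aligned}
\frac1{T_0}\sum_tJ(\pi_t)
&\ge V_0(\mu_0)+\frac1{T_0}\sum_t\langle M_{P_t},Z_t\rangle-10\epsilon_0&&\text{(Lemma 5)}\\
&\ge V_0(\mu_0)+\frac1{T_0}\sum_tL_{P_t}(\pi)-11\epsilon_0&&\text{(regret bound)}\\
&\ge\frac1{T_0}\sum_tV_{P_t}^{\tilde\pi}(\mu_0)-21\epsilon_0&&\text{(Lemma 5)}\\
&\ge J(\pi)-22\epsilon_0&&\text{(Lemma 4)}.
\end{aligned}
$$

Maximizing over $\pi$ completes the proof. ∎

## C Proof of Lemmas in Sections A and B

*Proof of Lemma 2.* An occupancy measure is a convex combination of the laws at fixed times, and $P^*\in\mathcal M_{\mathcal D}$. The laws that generate $\mathcal N$ are preserved by appending one step. They are also preserved by replacing the last action with one drawn from a stationary policy. Both operations are linear and continuous, so they preserve $\mathcal N$. This proves part 1.

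Replacing the last action by a maximizer of $|f(s,\cdot)|$ gives the first inequality of part 2. Part 1 and Jensen's inequality give the second. For the third, $\tau_P\le\mathrm{TV}(P,P^*)+\mathrm{TV}(P_0,P^*)$ implies $\|\tau_P\|\le\min\{1,2\sqrt C\varepsilon_{\rm est}\}$. Part 3 is the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 3.* Let $\bar Q_t$ and $\bar V_t$ be the averages over rounds $1,\dots,t$. At a fixed state, consider the potential

$$
\Phi_t=\frac1\eta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\eta t\bar Q_t(s,a)}\Big),\qquad\Phi_0=0.
$$

By Jensen's inequality and Hoeffding's lemma, $V_t\le\Phi_t-\Phi_{t-1}\le V_t+\eta H^2/8$. Also, $0\le t\max_a\bar Q_t-\Phi_t\le\log|\mathcal A|/\eta$. Since $R=\log|\mathcal A|/\eta+\eta TH^2/8$, we get

$$
0\le\max_a\bar Q_t-\bar V_t\le R/t.\tag{3}
$$

Taking $t=T$ gives $\bar A\le R/T$. The policy $\pi_{t+1}$ maximizes the expected value of $\eta t\bar Q_t$ plus entropy, so

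$$
\max_a\bar Q_t-\pi_{t+1}\bar Q_t\le\frac{\log|\mathcal A|}{\eta t}\le R/t.\tag{4}
$$

The Bellman equations give

$$
Q_t-Q_0=\gamma P_0(V_t-V_0)+\gamma(P_t-P_0)V_t.\tag{5}
$$

The last term is bounded in absolute value by $H\tau_{P_t}$, so its seminorm is at most $H\delta$. Averaging (5) and using (3) and Lemma 2, we obtain

$$
\|\bar Q_t-Q_0\|\le\gamma\|\bar Q_t-Q_0\|+R/t+H\delta .
$$

Hence $\|\bar Q_t-Q_0\|\le H^2\delta+HR/t$. By (4), $0\le\pi_{t+1}g\le2\max_a|\bar Q_t-Q_0|+R/t$. Therefore

$$
\|\pi_{t+1}g\|\le2H^2\delta+3HR/t .
$$

For $1\le t<T$, write $V_0-V_{t+1}=\pi_{t+1}g+\pi_{t+1}(Q_0-Q_{t+1})$. Applying (5) and rearranging gives

$$
\|V_{t+1}-V_0\|\le3H^3\delta+3H^2R/t .
$$

By (5) again, $\|Q_{t+1}-Q_0\|$ obeys the same bound. It follows that $\|A_{t+1}+g\|\le6H^3\delta+6H^2R/t$. Finally, $\|A_1+g\|\le2H\le4R$. Summing over $t$ proves the lemma. ∎

*Proof of Lemma 4.* Let $u_P$ be the optimal value function in $P$ for the reward $|e_P|$, so that $u_P=\max_a(|e_P|+\gamma Pu_P)$. Since $|e_P|\le H\tau_P$, Lemma 2 gives $\|u_P\|\le H^2\delta$. For every policy $\pi'$, telescoping yields

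$$
V_P^{\pi'}(s)-V_0(s)=\mathbb E_P^{\pi'}\Big[\sum_h\gamma^h(e_P-g)(s_h,a_h)\,\Big|\,s_0=s\Big].
$$

Consequently,

$$
Q_P^\pi\le V_0-g+u_P,\qquad V_P^{\pi_0}\ge V_0-u_P,\qquad|V_P^{\tilde\pi}-V_0|\le H\lambda+u_P.\tag{6}
$$

Couple $\pi$ and $\tilde\pi$ until the first time $\sigma$ at which the drawn action has $g>\lambda$. At that time, (6) bounds the difference between their continuation values by $2u_P-\lambda\le u_P^2/\lambda$. Thus

$$
V_P^\pi(\mu_0)-V_P^{\tilde\pi}(\mu_0)\le\frac{\mathbb E[\gamma^\sigma u_P(s_\sigma)^2;\ \sigma<\infty]}{\lambda}\le\frac{H\,\mathbb E_{d_P^\pi}u_P^2}{\lambda}\le\frac{H^5\delta^2}{\lambda}=\epsilon_0 .\qquad∎
$$

*Proof of Lemma 5.* Abbreviate $\Gamma=\Gamma^\pi$ and $\Delta=\Delta_P$, and let $v=V_P^{\tilde\pi}-V_0$. Conditioning on the first drawn action gives $v=\pi(f_P+\gamma\chi Pv)$. Equivalently, $v=\Gamma(f_P+\Delta v)$. Substituting this identity into itself gives

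$$
\mu_0v=x^\pi f_P+x^\pi\Delta\Gamma f_P+x^\pi\Delta\Gamma\Delta v.\tag{7}
$$

We bound the last term by following three measures. We use Lemma 2, the inequality $|\Delta|\le P+P_0$, and the fact that row $y$ of $|\Delta|$ sums to at most $2\tau_P(y)$.

- The measure $x^\pi$ is at most $Hd_{P_0}^\pi$, so $x^\pi\tau_P\le H\delta$.
- The measure $\omega=x^\pi|\Delta|\Gamma$ has mass at most $2H^2\delta$. It is dominated by $2H^2$ times an element of $\mathcal N$. Hence $\omega\tau_P\le2H^2\delta^{3/2}$.
- The measure $\omega'=\omega|\Delta|$ has mass at most $4H^2\delta^{3/2}$. It is dominated by $4H^2$ times the state marginal of an element of $\mathcal N$. Hence $\omega'u_P\le4H^2\delta^{3/4}\|u_P\|\le4\epsilon_0$.

By (6), the last term of (7) has absolute value at most

$$
\omega'|v|\le4H^2\delta^{3/2}\cdot H\lambda+4\epsilon_0=8\epsilon_0 .
$$

Now consider the middle term of (7). By regularity, $w|\Delta-\Delta'_P|$ has mass at most $\delta^2$. Replacing $\Delta$ by $\Delta'_P$ therefore changes this term by at most $H^2\delta^2$. Next, $x^\pi|\Delta'_P|$ has mass at most $2H$, so replacing $\Gamma$ by $\Gamma_\ell^\pi$ changes it by at most $2H^3\gamma^\ell\le H^3\delta^2/2$. Each change is at most $\epsilon_0$. ∎

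*Proof of Lemma 6.* Since $x^\pi\le Hd_{P_0}^\pi$, we have $w\le HC\rho$. By Lemma 2(1), both $(\rho P)(s)$ and $(\rho P_0)(s)$ are at most $C\rho(s)$. This proves the bound on $b_P$.

From $x^\pi\le w$ we get $\|\varphi^\pi\|_2^2\le\sum_yx^\pi(y)\le H$. Each term of $\Gamma_\ell^\pi$ has at most $\ell$ policy factors, so $\Gamma_\ell^\pi\le|\mathcal A|^\ell U$. Therefore

$$
\|\psi^\pi\|_2^2\le1+|\mathcal A|^\ell H\sum_sb(s)\le3H^2C^2|\mathcal A|^\ell .
$$

These two bounds give $R_1$.

For arbitrary vectors $\varphi$ and $\psi$, the Cauchy–Schwarz inequality bounds the contribution of the columns other than $*$ to $|\varphi^\top M_P\psi|$ by

$$
H\Big(\sum_{y,s,y'}|\Delta'_P(y,s)|\,U(s,y')\,\varphi(y)^2\Big)^{1/2}
\Big(\sum_{y,s,y'}\frac{w(y)|\Delta'_P(y,s)|}{b(s)}\,\psi(s,y')^2\Big)^{1/2}.
$$

The first sum is at most $2H\|\varphi\|_2^2$. The second is at most $\|\psi\|_2^2$, because $w|\Delta'_P|\le b$. Column $*$ has squared norm at most $H^3C$. Thus $\|M_P\|_{\rm op}^2\le(2+C)H^3\le3CH^3$. ∎

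## D Proof of Theorem 3

**Construction.** Let $B=\lceil\log_2k\rceil$, $G=4n+\lceil128\log k\rceil$ and $m=BG$. We use $m$ copies of the code, divided into $G$ groups of $B$ copies. Set

$$
\theta_h=\varepsilon^{2^{1-h}},\qquad F_h=\prod_{l<h}\theta_l=\varepsilon^{2-2^{2-h}},\qquad\text{so that }F_h\theta_h^2=\varepsilon^2.
$$

The actions are $\pm1$. There are two absorbing states, labeled $+1$ and $-1$. The reward is one at the state $+1$ and zero elsewhere. The other states are $(h,j,x,p)$, with layer $h\in[q]$, copy $j\in[m]$, position $x\in X$ and running product $p\in\{\pm1\}$. The first layer has only $p=1$, and $\mu_0$ is uniform on that layer. To *exit* means to move to a uniformly random absorbing state.

A *secret* is an array $z\in\{\pm1\}^{m\times k}$. An *index vector* is $\iota\in[k]^G$, and $\iota(j)$ denotes the entry for the group containing copy $j$. Writing $i=\iota(j)$, the model $P_{z,\iota}$ acts as follows at $(h,j,x,p)$ under action $a$.

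- If $h<q$, it moves to $(h+1,j,\sigma_{i,h}(x),pa)$ with probability $\theta_h$, and otherwise exits.
- If $h=q$ and $x\in Y_i$, it moves to the absorbing state $paz_{j,i}$ with probability $\theta_q$, and otherwise exits.
- If $h=q$ and $x\notin Y_i$, it exits.

The class is $\mathcal M=\{P_{z,\iota}:\iota\in[k]^G\}$, the true model is $P^*=P_{z,\iota^*}$, and the behavior policy is uniform. There are at most $2qmN+2$ states.

**Coverage and radius.** Under any policy and any sequence of models, layer $h$ is visited only at time $h-1$, and with probability $F_h$. Given a visit, $(j,x)$ is uniform, because every step applies a permutation within each copy.

Under the behavior policy, the actions are fair coins. So are the running product after the first layer and the absorbing label. Thus $\rho$ does not depend on $(z,\iota^*)$. It is uniform on the pairs of layer $h$, with total mass $(1-\gamma)\gamma^{h-1}F_h$, and it gives each absorbing pair mass at least $\gamma^q/4$. Comparing these probabilities gives $\nu\le(4H/\gamma^q)\rho$ for all $\nu\in\mathcal N$.

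Any two models differ by at most $\theta_h$ in total variation on layer $h$, and they agree on the absorbing states. The mean square of this envelope under $\rho$ is

$$
\sum_h(1-\gamma)\gamma^{h-1}F_h\theta_h^2\le\varepsilon^2 .
$$

Hence $\varepsilon_{\rm est}\le\varepsilon$. By Markov's inequality, its empirical mean square is at most $\xi$ with probability at least $0.99$. On that event $\mathcal M_{\mathcal D}=\mathcal M$, and claim 1 holds.

**Values.** Let $\alpha=|Y_i|/N\ge1/2$. Call an episode *decisive* if it reaches an absorbing state without exiting. This event has probability $\alpha F_{q+1}$. It is determined by the initial state and the transition coins, regardless of the actions.

Let $\beta_{j,i}(\pi)\in[-1,1]$ be the expected product of the first $q$ actions in a decisive episode of copy $j$ with index $i$. The observations before absorption do not involve the secret, so $\beta_{j,i}(\pi)$ does not depend on $z$. The law of the absorption time is the same for all models and policies. Therefore, for a constant $v_0$,

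$$
V_{P_{z,\iota}}^\pi(\mu_0)=v_0+\frac{H\gamma^q\alpha F_{q+1}}2\,\mathrm{corr}(\pi,\iota),\qquad
\mathrm{corr}(\pi,\iota)=\frac1m\sum_jz_{j,\iota(j)}\beta_{j,\iota(j)}(\pi).\tag{8}
$$

The stationary policy that plays $c_h^{z_j}(x)$ at $(h,j,x,p)$, where $z_j$ is row $j$ of $z$, has correlation one in every model. This proves claim 2. By (8), claim 3 follows once all the actor's policies have $\mathrm{corr}(\pi,\iota^*)\le1/2$.

**What the actor can learn.** Draw $z$ and $\iota^*$ independently and uniformly. Call a group *touched* if it contains the starting state of a sampled transition. At most $n\le G/4$ groups are touched.

Condition on the actor's random seed, the sampled state-action pairs, the independent seeds used to generate their successors, and the entries of $z$ and $\iota^*$ in the touched groups. This fixes the dataset. The entries in the remaining $G'$ groups are still independent and uniform. We have $G'\ge128\log k$, and these groups contain $m'\ge3m/4$ copies.

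A model is determined by its index vector and the $m$ signs $z_{j,\iota(j)}$. Across all secrets, there are therefore at most $k^G2^m\le4^m$ models. The actor sees $T+1$ of them, including $P_0$. All its policies thus belong to a fixed set of size at most

$$
(T+1)4^{m(T+1)}\le e^{2m(T+1)}\le e^{mk/200}.
$$

For each fixed policy, Hoeffding's inequality gives

$$
\Pr_z\Big[\frac1{m'k}\sum_{j\text{ untouched}}\ \sum_{i=1}^kz_{j,i}\beta_{j,i}(\pi)>\frac18\Big]\le e^{-m'k/128}\le e^{-3mk/512}.
$$

By a union bound, this average is at most $1/8$ for every policy in the set, except with probability $e^{-mk/1200}<0.01$. Here we used $k\ge400$ and $m\ge128\log k$.

Now also condition on a secret for which these bounds hold. The class and the dataset are then fixed, and so are all of the actor's policies. The untouched entries of $\iota^*$ remain independent and uniform.

For any one of these policies, the correlation restricted to the untouched copies is an average of $G'$ independent variables in $[-1,1]$. Its mean is at most $1/8$. It exceeds $1/4$ with probability at most $e^{-G'/128}\le1/k$. A union bound over the $T+1$ policies costs at most $1/400$. The touched groups add at most $n/G\le1/4$ to the full correlation, which is thus at most $1/2$.

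The total failure probability is below $0.1$. Averaging over $(z,\iota^*)$ gives a fixed instance with this property. ∎

## E Proof of Lemma 1

**Two queries.** Take $X=Y_i=\mathbb F_2^k$, let $\sigma_{i,1}$ flip coordinate $i$, and set $c_1^z(x)=c_2^z(x)=\prod_lz_l^{x_l}$. The product along each path is $z_i$.

For the other two codes, write $z_l=(-1)^{\bar z_l}$ with $\bar z_l\in\{0,1\}$.

**Three queries.** Let $\omega$ generate $\mathbb F_{512}^*$, and let $I=\{1,147,365\}\subset\mathbb Z_{511}$. We use two results of Efremenko (2012), the first based on Grolmusz (2000); see also Chee et al. (2010, Section 2).

- There are $k\ge\exp(c\log^2d/\log\log d)$ vectors $u_i\in\mathbb Z_{511}^d$ with $\langle u_i,u_i\rangle=0$ and $\langle u_l,u_i\rangle\in I$ for $l\ne i$.
- There is a polynomial $\sum_{h=1}^3\zeta_ht^{e_h}$ over $\mathbb F_{512}$ that equals one at $t=1$ and vanishes at $\omega^s$ for every $s\in I$.

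For $\Psi(x)=\sum_l\bar z_l\omega^{\langle u_l,x\rangle}$, these results imply

$$
\sum_{h=1}^3\zeta_h\Psi(x+e_hu_i)=\bar z_i\,\omega^{\langle u_i,x\rangle}.
$$

Take $X=\mathbb Z_{511}^d\times\mathbb F_{512}^*$, let $\mathrm{Tr}$ be the trace to $\mathbb F_2$, and define

$$
\sigma_{i,h}(x,y)=(x+(e_{h+1}-e_h)u_i,\ y),\qquad c_h^z(x,y)=(-1)^{\mathrm{Tr}(y\zeta_h\Psi(x))},
$$

$$
Y_i=\{(x,y):\mathrm{Tr}(y\,\omega^{\langle u_i,x\rangle})=1\}.
$$

Each $Y_i$ has density $256/511$. Membership in $Y_i$ is constant along a path of index $i$, since $\langle u_i,u_i\rangle=0$. The identity for $\Psi$ then shows that the product along a path in $Y_i$ is $z_i$.

**Many queries.** Let $\mathbb F$ be the field with $d^K$ elements, and let $\omega$ generate $\mathbb F^*$. Choose $E\subset\mathbb F$ with $|E|=d^{K-1}$, and enumerate $E^d$ as $v_1,\dots,v_k$. Interpolation gives a polynomial $\Psi$ with $\Psi(v_i)=\bar z_i$ and total degree at most $d(|E|-1)\le|\mathbb F|-2$.

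A univariate polynomial of this degree sums to zero over $\mathbb F$. In characteristic two, it follows that for every $x\in\mathbb F^d$,

$$
\sum_{h=1}^{q}\Psi\big(v_i+\omega^{h-1}(x-v_i)\big)=\bar z_i .
$$

Take $X=Y_i=\mathbb F^d$, $\sigma_{i,h}(x)=v_i+\omega(x-v_i)$ and $c_h^z(x)=(-1)^{\Lambda(\Psi(x))}$, where $\Lambda:\mathbb F\to\mathbb F_2$ is any $\mathbb F_2$-linear map with $\Lambda(1)=1$. ∎

## F Proof of Corollaries 1 and 2 and Proposition 1

*Proof of Corollary 1.* The upper bounds follow from Theorems 1 and 2 with $\delta=\min\{1,2\sqrt C\varepsilon\}$ and $K$ sufficiently large.

For the first lower bound, apply Theorem 3 to Lemma 1(1) with $k=\lfloor\frac12\log_2S\rfloor$. For large $S$, we have $10^{-3}\log S+1\le k/400$. For the second, use Lemma 1(2) with the largest $d$ such that $511^{d+1}\le\sqrt S$. Then $k$ exceeds every fixed power of $\log S$ for large $S$. Both constructions use at most $S$ states when $S$ is large, and they can be padded with unreachable absorbing states. ∎

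*Proof of Corollary 2.* Apply Theorem 3 to Lemma 1(3) with $H=q$, so that $\gamma^q\ge1/4$. The number of states satisfies $N\le S\le N(\log N)^{O(K)}$ for large $d$. Hence $H\le(\log_2S)^K$ and $S^{1-2/K}+1\le k/400$. Finally, $\varepsilon^{2-2^{1-q}}\ge\varepsilon^2$. ∎

*Proof of Proposition 1.* Use the actions $\pm1$, an initial state $s_0$, states $x_1,\dots,x_k$ with $k=S-3$, and two absorbing states, called good and bad. The reward is one everywhere except at the bad state. Under $P^*$, every non-absorbing state leads to the good state.

Given $z\in\{\pm1\}^k$, let $P^{(i)}$ differ from $P^*$ in two ways. From $s_0$ it moves to $x_i$ with probability $\varepsilon$, and at $x_i$ the action $-z_i$ leads to the bad state. Take $\mathcal M=\{P^*,P^{(1)},\dots,P^{(k)}\}$, $\xi=\varepsilon^2$ and a uniform behavior policy.

Under $P^*$, every policy visits only $s_0$ and the good state. At these states the distances between models are at most $\varepsilon$ and do not depend on the action. Thus $\mathcal M_{\mathcal D}=\mathcal M$, $\varepsilon_{\rm est}\le\varepsilon$ and $C_\pi=1$.

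Let $p_i(\pi)$ be the probability that $\pi$ plays $-z_i$, given that it reaches $x_i$. Then $J^*=H$ and

$$
J^*-J(\pi)=H\gamma^2\varepsilon\max_ip_i(\pi).
$$

Draw $z$ uniformly, and condition on the data and the actor's seed, which are independent of $z$. Across all secrets there are $2k+1$ models, so the actor has at most $(2k+1)^{T+1}\le e^{S/20+o(S)}$ possible outputs. For each fixed policy, the $p_i(\pi)$ are independent with mean $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-k/8}$. A union bound over the outputs, followed by averaging over $z$, proves the claim for large $S$. ∎
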